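\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{lemma_repeat}{Repeat of Lemma}
\newtheorem{theorem_repeat}{Repeat of Theorem}
\newenvironment{proof}{\emph{Proof. }}{\hfill $\Box$}

\title{Error Bounds on Derivatives, One Data Point at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bard and Basyrov bounded the error made when $f^{(k)}(t)$ is estimated from the values of $f$ at $n>k$ distinct points, by the formula that is exact for polynomials of degree less than $n$. The bound requires $f^{(n)}$ to be bounded on an interval containing the data points and $t$. (Their statement leaves out $t$, but their proof needs it.) We prove the bound by one short induction, which divides out a data point and applies the product rule. The coefficients of the formula are never computed or estimated, and neither Taylor's Theorem nor any counting of zeros is needed. The induction gives a smaller constant when $n\ge3$, and the best possible constant when all the data come from the past and present. A one-line integral covers $n=2$.
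\end{abstract}

\emph{MSC2020 Subject Classification:} 65D25, 65D05, 41A80.

\section{Introduction}

A simulation that has reached time $t$ can estimate a derivative only from values that it has already computed. It might use
$$ f'(t)\approx\frac{f(t)-f(t-h)}{h} \hspace{0.4in}\mbox{(two points)} $$
or, for greater accuracy,
$$ f'(t)\approx\frac{25f(t)-48f(t-h)+36f(t-2h)-16f(t-3h)+3f(t-4h)}{12h} \hspace{0.4in}\mbox{(five points).} $$
Bard [1] gave an algorithm that produces such a formula for the $k$th derivative from any $n>k$ distinct data points. The main theorem of Bard and Basyrov [2, Theorem~1] is an explicit bound on its error, in terms of a bound on $f^{(n)}$ between $t$ and the data points. That bound is \eqref{eq:BB} below.

The proof in [2] expands each data value by Taylor's Theorem, evaluates the minors of a Vandermonde matrix, finds the coefficients by Cramer's Rule, and estimates them one by one. Two shorter routes can be assembled from known results. The first keeps the Taylor expansions and the estimates, but reads the coefficients from the Lagrange polynomials, as Sadiq and Viswanath [3] do. The second is classical [4, Chapter~6]. It applies Rolle's Theorem repeatedly to locate $n-k$ zeros of the $k$th derivative of the interpolation error, and then applies Cauchy's remainder argument at those zeros. This gives the outer inequality of \eqref{eq:sharp}, which implies \eqref{eq:BB} when $n\ge3$.

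Each of these routes combines a remainder theorem for function values, Taylor's or Cauchy's, with a separate argument for derivatives. Here the two stages become one. Dividing by a linear factor removes one data point and divides the bound on the top derivative by $n$. Repeating this proves the remainder estimate for function values, and the same step handles every derivative at the cost of one more term in the product rule. The saving over [2] is large. The saving over the two shorter routes is more modest, and consists of this merging of stages. The only analytic tools are the Fundamental Theorem of Calculus and differentiation under the integral sign.

The ingredients are old. The recursion is Newton's construction of the interpolating polynomial, and the integral is that of Hadamard's lemma, or the first step of the Genocchi--Hermite formula [5, Section~9]. The closest earlier work consists of the divided-difference error formulas of Dokken and Lyche [6] and Floater [7], and de Boor's inductive proof [8] of a generalization, which also uses a product rule for a linear factor (see [5, Section~10]). For continuous $f^{(n)}$, inequality \eqref{eq:sharp} can be deduced from those formulas, so we do not claim it as new. Our contribution is to run the induction on the inequality itself, so that neither those formulas nor divided differences at repeated points are needed.

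The complete proof of the main theorem consists of \eqref{eq:exact}, Lemma~\ref{lem:main}, and the paragraphs following the statement of Theorem~\ref{thm:main}. We also recover the general formula for the coefficients and the other two theorems of [2].

\section{Preliminary Calculations}

Fix integers $0<k<n$, distinct real numbers $\delta_1,\ldots,\delta_n$, and a step $h>0$. The algorithm of [1] solves the linear system
\begin{equation}\label{eq:system}
\sum_{j=1}^n c_j\delta_j^{\,i}=
\begin{cases} k! & \mbox{if } i=k,\\ 0 & \mbox{if } i\ne k,\end{cases}
\qquad 0\le i\le n-1,
\end{equation}
and returns $h^{-k}\sum_j c_jf(t+\delta_jh)$ as its estimate of $f^{(k)}(t)$. The error is
$$ R=R(f)=f^{(k)}(t)-\frac{1}{h^k}\sum_{j=1}^n c_jf(t+\delta_jh). $$

\subsection{Existence, Uniqueness and Exactness}

A linear dependence among the rows of \eqref{eq:system} would give a nonzero polynomial of degree less than $n$ with $n$ roots. Hence the $c_j$ exist and are unique.

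In all proofs we translate so that $t=0$, and write $x_j=\delta_jh$. Then \eqref{eq:system} says that $R(x^i)=0$ for $0\le i<n$. By linearity,
\begin{equation}\label{eq:exact}
R(p)=0\qquad\mbox{for every polynomial $p$ of degree less than $n$.}
\end{equation}
The main proof uses nothing else about the $c_j$.

\subsection{Notation}

As in [2], let
$$ \Delta=\max_j|\delta_j| \qquad\mbox{and}\qquad \epsilon=\min_{i\ne j}|\delta_i-\delta_j|. $$
We write $\sigma_d$ for the elementary symmetric polynomial of degree $d$, with $\sigma_0=1$. Derivatives at the endpoints of an interval may be one-sided.

Let $I$ be the smallest closed interval containing $t$ and all the points $t+\delta_jh$. The definition of $I$ printed in [2] omits $t$, which matters only when the $\delta_j$ are all positive or all negative. The proof in [2] bounds $f^{(n)}$ at points between $t$ and $t+\delta_jh$, so it uses the interval defined here. Appendix~\ref{app:interval} shows that the theorem is false otherwise.

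\section{Explicit Formulas}

The following formulas are recorded for the corollaries, and the proof of the main bound does not depend on them. The first is the usual Lagrange expression for the coefficients [3].

\begin{lemma}\label{lem:explicit}
Let $\widehat{\delta_j}$ be the list of the $\delta$s with $\delta_j$ removed. Then
$$ c_j=\frac{(-1)^{n-k-1}\,k!\,\sigma_{n-k-1}(\widehat{\delta_j})}{\prod_{i\ne j}(\delta_j-\delta_i)}
\qquad\mbox{and}\qquad
R\big((x-t)^n\big)=(-1)^{n-k}\,k!\,\sigma_{n-k}(\delta_1,\ldots,\delta_n)\,h^{n-k}. $$
\end{lemma}

The proof is in Appendix~\ref{app:explicit}. The simplified formula for $c_j$ in [2] has the opposite sign, a slip that does not affect the error bounds there.

\section{Bounding the Error}

\subsection{Dividing Out One Data Point}

In the next lemma $n$ and $k$ are allowed to vary, and the zero polynomial has degree $-\infty$.

\begin{lemma}\label{lem:main}
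Let $n\ge0$, and let $x_1,\ldots,x_n$ be distinct points of an interval $I=[\alpha,\beta]$, where $\alpha<\beta$ and $0\in I$. Suppose that $f$ is $n$-times differentiable on $I$, with $|f^{(n)}|\le M$. Put $W(x)=\prod_{j=1}^n(x+|x_j|)$. Then there is a polynomial $p$ of degree less than $n$ that agrees with $f$ at every $x_j$ and satisfies
$$ \big|(f-p)^{(k)}(0)\big|\le\frac{M}{n!}\,W^{(k)}(0)\qquad\mbox{for }0\le k\le n. $$
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=0$ we have $W=1$, and $p=0$ works. For $n\ge1$, put $a=x_n$ and $F(x)=\int_0^1f'\big(a+s(x-a)\big)\,ds$. Then, for $x\in I$,\footnote{If $f^{(n)}$ is continuous, this is ordinary calculus. In general $f',\ldots,f^{(n)}$ are bounded and measurable on $I$. Thus $f$ is Lipschitz and is the Lebesgue integral of $f'$, and bounded convergence justifies each of the $n-1$ differentiations under the integral sign.}
$$ f(x)=f(a)+(x-a)F(x)
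\qquad\mbox{and}\qquad
\big|F^{(n-1)}(x)\big|=\left|\int_0^1s^{n-1}f^{(n)}\big(a+s(x-a)\big)\,ds\right|\le\frac Mn. $$
Let $P$ be the polynomial that the induction hypothesis provides for $F$, the points $x_1,\ldots,x_{n-1}$, and the bound $M/n$. Put $G=F-P$ and $V(x)=\prod_{j<n}(x+|x_j|)$. The polynomial $p=f(a)+(x-a)P$ has degree less than $n$, and
$$ f-p=(x-a)\,G,\qquad W=(x+|a|)\,V. $$
So $p$ agrees with $f$ at every $x_j$. For $k<n$, the product rule and the induction hypothesis give
$$ \big|(f-p)^{(k)}(0)\big|
=\big|-a\,G^{(k)}(0)+k\,G^{(k-1)}(0)\big|
\le\frac{M}{n!}\Big(|a|\,V^{(k)}(0)+k\,V^{(k-1)}(0)\Big)
=\frac{M}{n!}\,W^{(k)}(0), $$
where the terms with the factor $k$ are absent if $k=0$. For $k=n$, the claim is the hypothesis $|f^{(n)}(0)|\le M$.
\end{proof}

\subsection{Estimates for the Error Term}

\begin{theorem}\label{thm:main}
Suppose that
\begin{enumerate}
\item $f$ is $n$-times differentiable on $I$, the smallest closed interval containing $t$ and all the $t+\delta_jh$, and
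\item $|f^{(n)}(\tau)|\le M$ for every $\tau\in I$.
\end{enumerate}
Then the bound of Bard and Basyrov holds:
\begin{equation}\label{eq:BB}
|R|\le\frac{M\Delta^{2n-k-1}}{\epsilon^{n-1}(n-k-1)!}\,h^{n-k}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:sharp}
|R|\le\frac{M\,k!}{n!}\,\sigma_{n-k}\big(|\delta_1|,\ldots,|\delta_n|\big)\,h^{n-k}
\le\frac{M\Delta^{n-k}}{(n-k)!}\,h^{n-k}.
\end{equation}
\end{theorem}

\begin{proof}
Take $p$ from Lemma~\ref{lem:main}. Since $f-p$ vanishes at the data points, \eqref{eq:exact} gives $R=R(f-p)=(f-p)^{(k)}(0)$. Also $W^{(k)}(0)=k!\,\sigma_{n-k}(|x_1|,\ldots,|x_n|)\le k!\binom nk(\Delta h)^{n-k}$. This proves \eqref{eq:sharp}.

If $n\ge3$, two of the $\delta_j$ lie in the same half of $[-\Delta,\Delta]$, so $\epsilon\le\Delta$. The right side of \eqref{eq:BB} is that of \eqref{eq:sharp} multiplied by $(n-k)(\Delta/\epsilon)^{n-1}\ge1$, and \eqref{eq:BB} follows.

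If $n=2$, then $k=1$ and $p$ is the secant line. Labeling the points so that $x_2-x_1=\epsilon h$, we get
$$ |R|=\frac1{\epsilon h}\left|\int_{x_1}^{x_2}\big(f'(0)-f'(x)\big)\,dx\right|
\le\frac{M}{\epsilon h}\int_{-\Delta h}^{\Delta h}|x|\,dx=\frac{M\Delta^2}{\epsilon}\,h, $$
which is \eqref{eq:BB}.
\end{proof}

\medskip
The last paragraph is needed because, for the center difference formula, \eqref{eq:sharp} gives $Mh$ while \eqref{eq:BB} gives $Mh/2$.

When every $\delta_j\le0$, as in a simulation, the first bound in \eqref{eq:sharp} cannot be improved. By Lemma~\ref{lem:explicit}, it is attained by $f(x)=M(x-t)^n/n!$. For the five-point formula of the Introduction, \eqref{eq:sharp} gives $|R|\le Mh^4/5$, whereas the constant in \eqref{eq:BB} is $4^8/3!\approx10923$.

\subsection{The Leading Term and its Sign}

For the remaining two theorems of [2] we use Taylor's Theorem with the little-oh remainder, as is done there. If $f$ is $n$-times differentiable near $t=0$, then
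$$ f(x)=T(x)+\frac{f^{(n)}(0)}{n!}\,x^n+r(x), $$
where $T$ is a polynomial of degree less than $n$, $r^{(k)}(0)=0$, and $r(x)=o(|x|^n)$. We have $R(T)=0$ by \eqref{eq:exact}, and $R(r)=-h^{-k}\sum_jc_jr(\delta_jh)=o(h^{n-k})$ because the $c_j$ do not depend on $h$. Lemma~\ref{lem:explicit} supplies $R(x^n)$. Adding the three contributions proves the following.

\begin{theorem}\label{thm:leading}
If $f$ is $n$-times differentiable on an open interval containing $t$, then as $h\to0^+$ with the $\delta_j$ fixed,
$$ R=\frac{(-1)^{n-k}\,k!\,\sigma_{n-k}(\delta_1,\ldots,\delta_n)}{n!}\,f^{(n)}(t)\,h^{n-k}+o(h^{n-k}). $$
\end{theorem}

This determines the direction of the error for formulas that use only the past and present. The version in [2] assumes that every $\delta_j<0$.

\begin{theorem}\label{thm:sign}
Let $f$ be as in Theorem~\ref{thm:leading}, and let every $\delta_j\le0$. For all sufficiently small $h>0$, the formula underestimates $f^{(k)}(t)$ if $f^{(n)}(t)>0$, and overestimates it if $f^{(n)}(t)<0$.
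\end{theorem}

The proof is in Appendix~\ref{app:sign}.

\section*{The Bibliography}

\begin{enumerate}
\item G. Bard. ``Numerically Estimating Derivatives during Simulations.'' \emph{Proceedings of the 2011 International Conference on Modeling, Simulation \& Visualization Methods.} CSREA Press, 2011. (pp. 341--347).
\item G. Bard and A. Basyrov. ``Error Bounds on Derivatives during Simulations.'' arXiv:1212.0280, 2012.
\item B. Sadiq and D. Viswanath. ``Finite Difference Weights, Spectral Differentiation, and Superconvergence.'' \emph{Mathematics of Computation} 83, 2014. (pp. 2403--2427).
\item E. Isaacson and H. B. Keller. \emph{Analysis of Numerical Methods.} Wiley, 1966.
\item C. de Boor. ``Divided Differences.'' \emph{Surveys in Approximation Theory} 1, 2005. arXiv:math/0502036.
\item T. Dokken and T. Lyche. ``A Divided Difference Formula for the Error in Hermite Interpolation.'' \emph{BIT} 19, 1979.
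\item M. S. Floater. ``Error Formulas for Divided Difference Expansions and Numerical Differentiation.'' \emph{Journal of Approximation Theory} 122, 2003.
\item C. de Boor. ``A Divided Difference Expansion of a Divided Difference.'' \emph{Journal of Approximation Theory} 122, 2003.
\end{enumerate}

\appendix

\section{Proof of Lemma 1}\label{app:explicit}

\begin{lemma_repeat}
We have
$$ c_j=\frac{(-1)^{n-k-1}\,k!\,\sigma_{n-k-1}(\widehat{\delta_j})}{\prod_{i\ne j}(\delta_j-\delta_i)}
\qquad\mbox{and}\qquad
R\big((x-t)^n\big)=(-1)^{n-k}\,k!\,\sigma_{n-k}(\delta_1,\ldots,\delta_n)\,h^{n-k}. $$
\end{lemma_repeat}

\begin{proof}
Apply \eqref{eq:exact}, with $h=1$, to $q(x)=\prod_{i\ne j}(x-\delta_i)$. Only one term of the sum survives, so
$$ c_j\,q(\delta_j)=q^{(k)}(0)=(-1)^{n-k-1}\,k!\,\sigma_{n-k-1}(\widehat{\delta_j}). $$
For general $h$, the polynomial $w(x)=\prod_j(x-x_j)$ vanishes at the data points, and $x^n-w$ has degree less than $n$. Hence $R(x^n)=R(w)=w^{(k)}(0)=(-1)^{n-k}\,k!\,\sigma_{n-k}(x_1,\ldots,x_n)$.
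\end{proof}

\section{Proof of Theorem 3}\label{app:sign}

\setcounter{theorem_repeat}{2}
\begin{theorem_repeat}
Let $f$ be as in Theorem~\ref{thm:leading}, and let every $\delta_j\le0$. For all sufficiently small $h>0$, the formula underestimates $f^{(k)}(t)$ if $f^{(n)}(t)>0$, and overestimates it if $f^{(n)}(t)<0$.
\end{theorem_repeat}

\begin{proof}
We have $(-1)^{n-k}\sigma_{n-k}(\delta_1,\ldots,\delta_n)=\sigma_{n-k}(|\delta_1|,\ldots,|\delta_n|)$. This is positive, because at least $n-1\ge n-k$ of the $\delta_j$ are nonzero. If $f^{(n)}(t)\ne0$, Theorem~\ref{thm:leading} therefore shows that $R$ has the sign of $f^{(n)}(t)$ for small $h$. Recall that $R$ is the true value minus the estimate.
\end{proof}

\section{Why the Interval Must Contain $t$}\label{app:interval}

Take $n=2$, $k=1$, $t=0$, $h=1$, $\delta_1=-1$ and $\delta_2=-2$. The function $f(x)=\max(x+\frac12,0)^3$ is twice continuously differentiable on the whole line, and it vanishes on $[-2,-1]$. If $M$ had to bound $|f''|$ only between the data points, we could take $M=0$, and \eqref{eq:BB} would force $R=0$. In fact $R=f'(0)=\frac34$.

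\end{document}
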